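\documentclass[a4paper,12pt]{article}

\usepackage{enumitem}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{proposition}{\sc Proposition}
\renewcommand{\theproposition}{A.\arabic{proposition}}

\title{Sharp Conditions for Graph Diffusion Distances to be Quasi-Metametrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The order $k$ graph diffusion distance from one object to another is one minus the $k$-round transition probability between them on the graph of objects and features. Wang, Saniee, Kennedy and White showed that the order $1$ distance is a quasi-metametric when the smallest row-sum of the feature matrix exceeds $2/3$ of the largest. We replace $2/3$ by the optimal constant $1/4$ and extend the conclusion to every order. This follows from an exact criterion: row-sums $p_1,\dots,p_n$ guarantee the triangle inequality at all orders if and only if any three of the numbers $p_i^{-1/2}$ satisfy the triangle inequality themselves. For every ratio of row-sums, we also find the best constant in a relaxed triangle inequality valid at all orders. Finally, we show that the threshold $1/4$ is special to order $1$. A ratio of $1/12$ suffices at every order $k\ge2$, and $1/32$ suffices at every even order, while $1/104$ does not suffice at order $2$.
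\end{abstract}

\section{Introduction}

A measure of similarity is much easier to use when its associated distance obeys the triangle inequality. Neighborhoods then fit together coherently, and a search can discard candidates without examining them. Similarities defined by random walks do not have this property automatically.

One way to obtain it is to transform the transition probabilities. The diffusion distances of Coifman and Lafon~\cite{CL} and of Pons and Latapy~\cite{PL} compare entire rows of a transition matrix in a Euclidean norm. Chebotarev and Shamis~\cite{CS} obtain metrics from \emph{proximities}, which satisfy $s(x,y)+s(x,z)-s(y,z)\le s(x,x)$. Avrachenkov, Chebotarev and Rubanov~\cite{ACR} examine which common graph similarities are proximities, and find that the heat kernel in general is not.

Wang, Saniee, Kennedy and White~\cite{WSKW} use the transition probability directly. They run a random walk for $k$ rounds on the bipartite graph of objects and features, and take one minus the transition probability as a distance. One round of this walk is also known as the resource allocation projection~\cite{ZRMZ}. They prove the triangle inequality for all $k$ when every object has the same total feature weight. For unequal totals, they prove it for $k=1$ when the ratio of the smallest total to the largest exceeds $2/3$~\cite[Theorems 3.1 and 3.2]{WSKW}, and they give a counterexample with ratio $1/12$. We know of no later improvement of these bounds, and of no such guarantee for $k\ge2$ with unequal totals.

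In this paper, we determine exactly which totals guarantee the triangle inequality at all orders. Our main tool is the standard Dirichlet form of a reversible Markov chain~\cite{LP}, evaluated on suitable test vectors. Two ideas come from~\cite{WSKW}: that powers of the transition matrix retain the structure of a single round, which is used there for equal totals, and that paths on three objects are the natural extremal examples.

\subsection{Key Contributions}

\begin{itemize}[leftmargin=*]
\item We give a necessary and sufficient condition on the totals for the forward and reversed distances of all orders to be quasi-metametrics. It yields the optimal ratio $1/4$.
\item For every ratio, we find the best constant in the corresponding relaxed, or strengthened, triangle inequality. The loss grows only as the cube root of the imbalance.
\item We show that orders $k\ge2$ tolerate considerably more imbalance than order $1$, but that the tolerated imbalance stays bounded as $k$ grows.
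\end{itemize}

\subsection{Organization of the Paper}

Section~\ref{sec:def} fixes notation, and Section~\ref{sec:main} states the three theorems. Section~\ref{sec:ex} presents the extremal examples, and Section~\ref{sec:disc} describes what remains open. The proofs are in the appendix.

\section{Graph Diffusion Similarity}\label{sec:def}

We use the definitions of~\cite{WSKW}. A \emph{feature matrix} is a non-negative $n\times m$ matrix $W$ with no zero row or column. Its rows are objects, its columns are features, and its entries are the edge weights of a bipartite graph. We call $W$ \emph{connected} if this graph is. Let $P=\operatorname{diag}(p_1,\dots,p_n)$ hold the row-sums of $W$, and let the diagonal matrix $Q$ hold the column-sums. One round of the walk, from an object to a feature and on to an object, has transition matrix
\[
S=P^{-1}WQ^{-1}W^T .
\]
The similarity of order $k\ge1$ is $g^{(k)}(i,j)=S^k(i,j)$. The forward and reversed graph diffusion distances are
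\[
g_d^{(k)}(i,j)=1-S^k(i,j),\qquad r_d^{(k)}(i,j)=1-S^k(j,i).
\]
We call $\max_i p_i/\min_i p_i$ the \emph{spread} of $W$. For binary data, $p_i$ is the number of features that object $i$ possesses. The normalized distance of~\cite{WSKW} is the case of spread $1$.

\section{Metametrics and Quasi-Metametrics}\label{sec:main}

A non-negative function $d$ is a \emph{quasi-metametric} if $d(x,y)=0$ implies $x=y$, and $d(x,z)\le d(x,y)+d(y,z)$ for all $x,y,z$. It is a \emph{metametric} if it is also symmetric. For graph diffusion distances, the only axiom of a quasi-metametric that can fail is the triangle inequality on three distinct objects. Our main result identifies the row-sums that exclude such a failure.

\begin{theorem}\label{th:main}
Let $n\ge3$ and $p_1,\dots,p_n>0$. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For all distinct $i,j,l$,
\begin{equation}\label{eq:crit}
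\frac1{\sqrt{p_i}}\le\frac1{\sqrt{p_j}}+\frac1{\sqrt{p_l}} .
\end{equation}
\item For every feature matrix with these row-sums and every $k\ge1$, both $g_d^{(k)}$ and $r_d^{(k)}$ are quasi-metametrics.
\item For every connected feature matrix with these row-sums, $g_d^{(1)}$ satisfies the triangle inequality.
\end{enumerate}
In particular, $g_d^{(k)}$ and $r_d^{(k)}$ are quasi-metametrics for all $k\ge1$ whenever
\[
\min p_i/\max p_i\ge1/4,
\]
and $1/4$ cannot be replaced by a smaller constant.
\end{theorem}

Condition (a) amounts to a single comparison, between the smallest row-sum and the two largest. The next theorem gives the exact margin when the spread is below $4$, and the exact loss when it is above $4$. For $\rho\ge1$, define
\begin{equation}\label{eq:mu}
\mu(\rho)=\min_{1\le b\le\rho}\ \frac{2+b+\rho\,(2b^{-1/2}-b^{-1})}{1+b+\rho}.
\end{equation}

\begin{theorem}\label{th:const}
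Let $W$ have spread at most $\rho$, let $k\ge1$, and let $d$ be $g_d^{(k)}$ or $r_d^{(k)}$. For all distinct $i,j,l$,
\[
d(i,j)+d(j,l)\ \ge\ \mu(\rho)\ \ge\ \mu(\rho)\,d(i,l).
\]
For each $\rho$, both inequalities are equalities for some connected $W$ and some triple, with $k=1$. Moreover,
\[
\mu(\rho)=\frac{(1+\sqrt\rho)^2}{1+2\rho}\quad(1\le\rho\le4),\qquad
\mu(\rho)=(3+o(1))\,\rho^{-1/3}\quad(\rho\to\infty).
\]
\end{theorem}

The value $\mu(1)=4/3$ is the tight bound for equal row-sums found in the appendix of~\cite{WSKW}, and $\mu(4)=1$ is the threshold of Theorem~\ref{th:main}.

Sharpness in both theorems comes from order $1$, so it is natural to ask whether further diffusion helps. Let $\rho_k$ be the infimum of the spreads of connected feature matrices for which $g_d^{(k)}$ violates the triangle inequality. By Theorem~\ref{th:main}, $\rho_1=4$.

\begin{theorem}\label{th:high}
Both $g_d^{(k)}$ and $r_d^{(k)}$ are quasi-metametrics in each of the following cases:
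\begin{enumerate}[label=\textup{(\alph*)}]
\item $k$ is even and $\min p_i/\max p_i\ge1/32$;
\item $k\ge2$ and $\min p_i/\max p_i\ge1/12$.
\end{enumerate}
In the other direction, $\rho_2<104$ and $\sup_k\rho_k<\infty$.
\end{theorem}

For instance, the counterexample in~\cite{WSKW} has row-sums $1,8,12$. By part (b), order $1$ is the only order at which it violates the triangle inequality.

\section{Extremal Examples}\label{sec:ex}

\textbf{Order 1.} Given $0<a\le b$ and $c>0$, put
\begin{equation}\label{eq:ex}
W=\begin{pmatrix}a&0\\ y&z\\ 0&c\end{pmatrix},\qquad
y=\frac{(b+c)\sqrt{ab}-ac}{c+\sqrt{ab}},\qquad
z=\frac{c\,(a+b-\sqrt{ab})}{c+\sqrt{ab}}.
\end{equation}
Then $y,z>0$ and $y+z=b$, so $W$ is connected and has row-sums $a,b,c$. Its similarities are
\[
S(1,2)=\frac y{a+y},\qquad S(2,3)=\frac{cz}{b(c+z)},\qquad S(1,3)=0.
\]
Proposition~\ref{pr:three} shows that this is the worst case for these row-sums. For $(a,b,c)=(1,4,4)$ we get $y=z=2$, and the triangle inequality reads $\frac13+\frac23\ge1$. If we now increase the entry $4$ to any $\rho>4$ and keep the other entries, then $S(2,3)$ increases. The triangle inequality fails, and the spread is $\rho$.

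\medskip
\noindent\textbf{Order 2.} The matrix
\begin{equation}\label{eq:ex2}
W=\begin{pmatrix}1&0&0\\ 1&1&0\\ 0&2&10\\ 0&0&104\end{pmatrix}
\end{equation}
has spread $104$. Here $S^2(1,4)=0$, $S^2(1,3)=\frac12\cdot\frac13=\frac16$, and
\[
S^2(3,4)=\frac{130}{171}\Big(\frac7{38}+\frac{52}{57}\Big)=\frac{8125}{9747}>\frac56 .
\]
Hence $g_d^{(2)}(1,3)+g_d^{(2)}(3,4)<g_d^{(2)}(1,4)$. This strict inequality survives a small decrease of the entry $104$, so $\rho_2<104$.

\section{Discussion and Future Work}\label{sec:disc}

Full normalization discards the total weight of each object, and our results show that it is more than the triangle inequality requires. It is enough to rescale the rows until their sums lie within a factor of $4$, or within a factor of $32$ at an even order. The case $k=2$ is of particular interest, since it is the order that~\cite{WSKW} found best for dense embeddings.

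For a fixed connected $W$ with $n\ge2$, the quantity $S^k(i,j)+S^k(j,l)-S^k(i,l)$ tends to $p_j/\sum_xp_x<1$. So every such data set satisfies the triangle inequality from some order on. The boundedness of $\rho_k$ shows that, for large spreads, this order cannot be bounded in terms of the spread alone.

We have not determined $\rho_k$ for any $k\ge2$, and we do not claim that the constants $12$ and $32$ are optimal. The first open case is $32\le\rho_2<104$, where we suspect that a path shaped like \eqref{eq:ex2} is extremal. We also do not know whether $\rho_k$ increases with $k$.

\section*{Appendix: proofs of Theorems \ref{th:main}, \ref{th:const} and \ref{th:high}}

Throughout, $x_+=\max(x,0)$. For a square matrix $R$, put
\[
F_R(i,j,l)=R(i,j)+R(j,l)-R(i,l).
\]
The triangle inequality for $g_d^{(k)}$ on the ordered triple $(i,j,l)$ says that $F_{S^k}(i,j,l)\le1$. The triangle inequality for $r_d^{(k)}$ on $(l,j,i)$ says the same, so it suffices to treat the forward distance.

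\subsection*{Basic Properties}

Call a row-stochastic matrix $R$ \emph{admissible} if $A=PR$ is symmetric and positive semidefinite. The matrix
\[
N=P^{-1/2}WQ^{-1}W^TP^{-1/2}=P^{1/2}SP^{-1/2}
\]
is symmetric, positive semidefinite and similar to a stochastic matrix, so its spectrum lies in $[0,1]$. Since $PS^k=P^{1/2}N^kP^{1/2}$, all powers of $S$ are admissible, and so are their convex combinations.

\begin{proposition}\label{pr:basic}
Let $R$ be admissible and $A=PR$. For all objects $x,y$, we have $R(x,x)>0$ and
\begin{equation}\label{eq:minor}
R(x,x)R(y,y)\ge R(x,y)R(y,x).
\end{equation}
For all $\xi\in\mathbb R^n$,
\begin{equation}\label{eq:energy}
\sum_{x<y}A_{xy}(\xi_x-\xi_y)^2\le\sum_xp_x\xi_x^2 .
\end{equation}
If $i,j,l$ are not all distinct, then $F_R(i,j,l)\le1$.
\end{proposition}

\begin{proof}
A zero diagonal entry of a positive semidefinite matrix forces a zero row, whereas row $x$ of $A$ sums to $p_x>0$. Inequality \eqref{eq:minor} is the non-negativity of a $2\times2$ principal minor of $A$. The left side of \eqref{eq:energy} equals $\sum_xp_x\xi_x^2-\xi^TA\xi$.

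If $i=j$ or $j=l$, then $F_R(i,j,l)=R(j,j)\le1$. If $i=l$, then \eqref{eq:minor} gives $R(i,i)\ge R(i,j)R(j,i)$, and hence
\[
F_R(i,j,i)\le1-(1-R(i,j))(1-R(j,i))\le1.\qedhere
\]
\end{proof}

In particular $R(x,y)<1$ for $x\ne y$, so distinct objects are at positive distance. Only the triangle inequality on distinct objects remains to be studied.

\subsection*{The Triangle Inequality}

For $a,b,c>0$, let
\[
\Delta(a,b,c)=\frac{a-c\,\big(1-\sqrt{a/b}\,\big)^2}{a+b+c}.
\]
When $a\le b$, we have $\Delta(a,b,c)\ge0$ if and only if $a^{-1/2}\le b^{-1/2}+c^{-1/2}$.

\begin{proposition}\label{pr:three}
Let $R$ be admissible and let $i,j,l$ be distinct.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $p_i\ge a$, $p_j=b$ and $p_l\le c$, then $R(i,j)+R(j,l)\le1-\Delta(a,b,c)$. For $a\le b$, equality holds for the matrix $S$ of example \eqref{eq:ex} and the triple $(1,2,3)$.
\item If \eqref{eq:crit} holds for $(i,j,l)$, then $R(i,j)+R(j,l)\le1$, and so $F_R(i,j,l)\le1$.
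\end{enumerate}
\end{proposition}

\begin{proof}
Define $y,z\ge0$ by $R(i,j)=y/(p_i+y)$ and $R(l,j)=z/(p_l+z)$. Apply \eqref{eq:energy} with
\[
\xi_j=1,\qquad \xi_i=-y/p_i,\qquad \xi_l=-z/p_l,
\]
and all other coordinates zero. Keeping only the pairs $\{i,j\}$ and $\{j,l\}$ on the left gives
\[
y+\frac{y^2}{p_i}+z+\frac{z^2}{p_l}\le p_j+\frac{y^2}{p_i}+\frac{z^2}{p_l}.
\]
Together with $p_jR(j,l)=p_lR(l,j)$, this yields
\begin{equation}\label{eq:yz}
R(i,j)+R(j,l)=\frac y{p_i+y}+\frac{p_lz}{p_j(p_l+z)},\qquad y+z\le p_j .
\end{equation}

(i) By \eqref{eq:yz} and the Cauchy--Schwarz inequality,
\begin{align*}
R(i,j)+R(j,l)&\le\frac y{a+y}+\frac{cz}{b(c+z)}
=1+\frac cb-\frac a{a+y}-\frac{c^2/b}{c+z}\\
&\le1+\frac cb-\frac{(\sqrt a+c/\sqrt b)^2}{a+b+c}=1-\Delta(a,b,c).
\end{align*}
The values in \eqref{eq:ex} satisfy $y+z=b$ and $(a+y)/(c+z)=\sqrt{ab}/c$, so they give equality throughout.

(ii) If $p_i\le p_j$, then $\Delta(p_i,p_j,p_l)\ge0$ and (i) applies. If $p_i>p_j$, then the sum in \eqref{eq:yz} is at most $(y+z)/p_j\le1$.
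\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Propositions~\ref{pr:basic} and~\ref{pr:three}(ii), applied to $R=S^k$, show that (a) implies (b). Clearly (b) implies (c).

Suppose that \eqref{eq:crit} fails for some distinct $i,j,l$. Then $p_i<p_j$ and $\Delta(p_i,p_j,p_l)<0$. Give these three objects the two features of \eqref{eq:ex}, and give every other object $x$ a private feature of weight $p_x$. The resulting $W$ has the prescribed row-sums, and $F_S(i,j,l)=1-\Delta(p_i,p_j,p_l)>1$. Now multiply $W$ by $1-\varepsilon$ and append the column $\varepsilon(p_1,\dots,p_n)^T$. The new matrix is connected and has the same row-sums, and the violation persists for small $\varepsilon>0$. Thus (c) implies (a).

If the spread is at most $4$, then $p_j^{-1/2}$ and $p_l^{-1/2}$ are both at least $\frac12p_i^{-1/2}$, so (a) holds. Section~\ref{sec:ex} gives a violation for every spread above $4$.
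\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:const}]
Scaling $W$ does not change $S$, so assume that all row-sums lie in $[1,\rho]$. The fraction in \eqref{eq:mu} is $f(b)=1+\Delta(1,b,\rho)$. Proposition~\ref{pr:three}(i) gives
\[
g_d^{(k)}(i,j)+g_d^{(k)}(j,l)\ge f(p_j)\ge\mu(\rho).
\]
The second inequality of the theorem holds because $\mu(\rho)>0$ and $d\le1$. Example \eqref{eq:ex}, with $a=1$, $c=\rho$ and a minimizing $b$, gives equality in both.

If $\rho\le4$, the numerator of $\Delta(1,b,\rho)$ is non-negative and decreasing on $[1,\rho]$, and the denominator is increasing. The minimum is then at $b=\rho$, which gives the stated formula.

As $\rho\to\infty$, we have $f(\rho^{2/3})=(3+o(1))\rho^{-1/3}$. Since $f(b)\ge\frac13(b/\rho+b^{-1/2})$ on $[1,\rho]$, a minimizing $b$ lies within a constant factor of $\rho^{2/3}$. For such $b$,
\[
f(b)=(1+o(1))\big(b/\rho+2b^{-1/2}\big)\ge(3+o(1))\rho^{-1/3}
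\]
by the arithmetic--geometric mean inequality.
\end{proof}

\subsection*{Analysis of Higher Orders}

We now bound $F_{R^2}$ for admissible $R$. This covers even orders directly, and odd orders after an approximation. The estimates use the non-increasing function
\[
\delta(\nu)=(1-\nu^{1/3})_+^3,\qquad\nu>0 .
\]

\begin{proposition}\label{pr:delta}
For $\nu>0$ and $0\le v<1$,
\begin{align}
\sqrt v&\le\sqrt{\delta(\nu)}+\sqrt{\nu v/(1-v)},\label{d1}\\
\delta(\nu)&\le\frac1{64\nu},\label{d2}\\
\delta(\nu)&\le\frac2{3(1+32\nu)}\qquad\text{if }\nu\ge1/64,\label{d3}\\
\delta(\nu)&\le\frac{(1-\nu)^2}{28}\qquad\text{if }\nu\ge1/2.\label{d4}
\end{align}
\end{proposition}

\begin{proof}
We may assume $\nu<1$ and $v>0$. H\"older's inequality gives
\[
1=\delta(\nu)^{1/3}+\nu^{1/3}\le\Big(\sqrt{\delta(\nu)/v}+\sqrt{\nu/(1-v)}\Big)^{2/3}\big(v+(1-v)\big)^{1/3},
\]
which is \eqref{d1}. Put $x=\nu^{1/3}$. Then \eqref{d2} says that $x(1-x)\le1/4$.

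For \eqref{d3}, the derivative of $(1-x)^3(1+32x^3)$ is
\[
-3(1-x)^2(4x-1)(16x^2-4x-1).
\]
So the maximum on $[1/4,1]$ is at $x=(1+\sqrt5)/8$, where the value is $0.658\ldots<2/3$.

For \eqref{d4}, the ratio $\delta(\nu)/(1-\nu)^2=(1-x)/(1+x+x^2)^2$ is decreasing in $x$. It is below $1/28$ already at $x=0.793<2^{-1/3}$.
\end{proof}

The next bound limits what a walk can gain by passing through an intermediate object.

\begin{proposition}\label{pr:relay}
Let $R$ be admissible, $A=PR$, $i\ne j$ and $\nu>0$. For any numbers $f_x\in[0,1)$,
\[
\sum_{x\ne i,j}A_{ix}f_x\le p_i\big(1-R(i,j)\big)\delta(\nu)+\nu\sum_{x\ne i,j}p_x\big(1-R(x,j)\big)\frac{f_x}{1-f_x}.
\]
\end{proposition}

\begin{proof}
In \eqref{eq:energy}, take $\xi_j=0$, $\xi_i=-\sqrt{\delta(\nu)}$, and $\xi_x=\sqrt{\nu f_x/(1-f_x)}$ for $x\ne i,j$. The pairs containing $j$ contribute $\sum_{x\ne j}p_xR(x,j)\xi_x^2$, which we move to the right side. By \eqref{d1}, each pair $\{i,x\}$ with $x\ne i,j$ contributes at least $A_{ix}f_x$. Discard the remaining pairs.
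\end{proof}

Two applications of this bound reduce the problem to two entries of $R$.

\begin{proposition}\label{pr:master}
Let $R$ be admissible, with $p_1=1$, $p_2=p\le\rho$ and $p_3\le\rho$. Put
\begin{gather*}
\lambda=p/\rho,\qquad h=R(1,2),\qquad w=1-h,\qquad t=R(2,3),\\
\kappa=\max(\tfrac12,t),\qquad K=\max(\tfrac12,h+t).
\end{gather*}
Then $F=F_{R^2}(1,2,3)$ satisfies
\begin{equation}\label{eq:master}
\begin{split}
1-F\ge{}&(1-K)(1-t)-h(w-t)+\lambda t^2\\
&-\frac{\delta(K)}\lambda-w^2\delta\Big(\frac\kappa{pw}\Big)+\frac hp(K-w^2)_+ .
\end{split}
\end{equation}
\end{proposition}

\begin{proof}
Write $v_x=R(x,2)$, $u_x=R(x,3)$, $\phi_x=v_x-u_x$, $\alpha=R(1,1)$ and $\beta=R(2,2)$. Note that $w>0$ and $R(2,x)=p_xv_x/p$. We have
\[
F=\sum_xR(1,x)\phi_x+\sum_xR(2,x)u_x .
\]
Since $\sum_{x\ne2}R(1,x)=w$, the first sum equals
\[
h(\beta-t)+hw-\alpha u_1+\sum_{x\ne1,2}R(1,x)(\phi_x-h).
\]
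For $x\ne1,2$, put $\psi_x=(1-v_x)(\phi_x)_+/(1-\phi_x)$. Apply Proposition~\ref{pr:relay} with $(i,j)=(1,2)$, $\nu=\kappa/(pw)$ and $f_x=(\phi_x-h)_+/w$. Here $f_x/(1-f_x)\le(\phi_x)_+/(1-\phi_x)$, so multiplying by $w$ gives
\[
\sum_{x\ne1,2}R(1,x)(\phi_x-h)\le w^2\delta\Big(\frac\kappa{pw}\Big)+\frac\kappa p\sum_{x\ne1,2}p_x\psi_x .
\]
Therefore
\begin{equation}\label{eq:T}
F\le(h+t)\beta+h(w-t)+w^2\delta\Big(\frac\kappa{pw}\Big)+\sum_{x\ne2}T_x,
\end{equation}
where $T_1=(h/p-\alpha)u_1$, and $T_x=p_x(v_xu_x+\kappa\psi_x)/p$ for $x\ne1,2$.

\emph{The terms with $x\ne1,2$.} If $u_x\ge v_x$, then $\psi_x=0$ and $T_x=R(2,x)u_x$. If $u_x<v_x$, then
\[
v_x-\psi_x=\frac{u_x}{1-v_x+u_x},\qquad v_x(1-v_x+u_x)\le2v_x(1-v_x)\le\tfrac12\le\kappa .
\]
In this case $v_xu_x\le\kappa(v_x-\psi_x)$, so $T_x\le\kappa R(2,x)$. In both cases $T_x\le R(2,x)\max(K,u_x)$.

\emph{The term $x=3$.} For this term we use instead the bound $T_3\le t(1-\lambda t)$. If $u_3\ge v_3$, it follows from $u_3\le1-v_3$ and $v_3=pt/p_3\ge\lambda t$. If $u_3<v_3$, then $t>0$, and \eqref{eq:minor} gives $\beta u_3\ge tv_3>tu_3$. Hence $t<\beta$, so $t<1/2$ and $\kappa=1/2$. Thus $T_3\le t/2\le t(1-\lambda t)$.

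\emph{The term $x=1$.} By \eqref{eq:minor}, $\alpha\ge h^2/p$, so $T_1\le(h/p)wu_1$. We also have $u_1\le w\le1$. Considering the cases $K\ge w^2$ and $K<w^2$ separately, we get
\[
T_1\le R(2,1)\max(K,u_1)-\frac hp(K-w^2)_+ .
\]

\emph{Summation.} Apply Proposition~\ref{pr:relay} with $(i,j)=(3,2)$ and $\nu=K$, taking $f_x=v_x$ if $u_x>K$ and $f_x=0$ otherwise. It gives $\sum_{x\ne2,3}p_xv_x(u_x-K)_+\le p_3\delta(K)$, and hence
\[
\sum_{x\ne2,3}R(2,x)\max(K,u_x)\le K(1-\beta-t)+\frac{\delta(K)}\lambda .
\]
Substitute these bounds into \eqref{eq:T}. The total coefficient of $\beta$ is $h+t-K\le0$. Dropping that term gives \eqref{eq:master}.
\end{proof}

\begin{proposition}\label{pr:square}
Let $R$ be admissible, and suppose that \eqref{eq:crit} fails for the distinct objects $i,j,l$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $p_j,p_l\le32p_i$, then $F_{R^2}(i,j,l)\le1$.
\item If $p_j,p_l\le12p_i$, then $F_{R^2}(i,j,l)\le1-0.048$.
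\end{enumerate}
\end{proposition}

\begin{proof}
Relabel and scale so that $(i,j,l)=(1,2,3)$ and $p_1=1$. Use the notation of Proposition~\ref{pr:master}, with $\rho=32$ in (a) and $\rho=12$ in (b). The failure of \eqref{eq:crit} gives $p^{-1/2}<1-\rho^{-1/2}$, that is, $1/\lambda<(\sqrt\rho-1)^2$. So $\lambda\in[1/22,1]$ in (a), and $\lambda\in[1/7,1]$ in (b).

We first simplify \eqref{eq:master}. If $h+t\ge1/2$, put $D=w-t=1-K$ and $\eta=1-1/(28\lambda)$. By \eqref{d4},
\begin{equation}\label{eq:I}
1-F\ge\eta D^2+\lambda t^2-w^2\delta\Big(\frac\kappa{pw}\Big)+\frac hp(1-D-w^2)_+ .
\end{equation}
If $h+t<1/2$, put $s=w-1/2$, so that $0\le t<s\le1/2$. The first three terms on the right of \eqref{eq:master} add up to $\frac14+s^2-st+\lambda t^2$. Let
\[
\gamma=\gamma(\lambda)=\min_{0\le y\le1}(1-y+\lambda y^2)=
\begin{cases}\lambda,&\lambda\le1/2,\\ 1-1/(4\lambda),&\lambda\ge1/2.\end{cases}
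\]
This is a concave function of $\lambda$. Since $\delta(1/2)\le1/112$,
\begin{equation}\label{eq:II}
1-F\ge\frac14+\gamma s^2-\frac1{112\lambda}-w^2\delta\Big(\frac1{2pw}\Big).
\end{equation}

\emph{Part (a), $h+t\ge1/2$.} Put $y=t/w$ and $\bar y=\max(1/2,y)\le\kappa/w$. By \eqref{eq:I}, it suffices to prove
\begin{equation}\label{eq:goal}
\eta(1-y)^2+\lambda y^2\ge\delta\Big(\frac{\bar y}{32\lambda}\Big).
\end{equation}
Suppose $\lambda\le2/7$. Then $\eta/\lambda\ge3$, because $\eta/\lambda$ is concave in $1/\lambda$ and exceeds $3$ at $1/\lambda=7/2$ and at $1/\lambda=22$. By \eqref{d2}, it is enough that
\[
2\bar y\,\big(3(1-y)^2+y^2\big)\ge1 .
\]
For $y\ge1/2$ the left side equals $1+(2y-1)^3$. On $[0,1/2]$ it decreases to $1$.

Suppose $\lambda\ge2/7$, so that $\eta\ge7/8$. The function $\sqrt{7/8}\,(1-y)+y\sqrt{\bar y}$ decreases on $[0,1/2]$ and increases afterwards, so it is at least $(\sqrt7+2)/\sqrt{32}$. By the Cauchy--Schwarz inequality,
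\[
\big(\eta(1-y)^2+\lambda y^2\big)\Big(1+\frac{\bar y}\lambda\Big)\ge\big(\sqrt\eta\,|1-y|+y\sqrt{\bar y}\big)^2\ge\frac{11+4\sqrt7}{32}>\frac23 .
\]
Now \eqref{eq:goal} follows from \eqref{d3}.

\emph{Part (a), $h+t<1/2$.} Let
\[
B(\lambda)=\frac{1+\gamma}4-\frac1{112\lambda},\qquad H(\lambda)=\delta\Big(\frac1{64\lambda}\Big)\ge\delta\Big(\frac1{2pw}\Big).
\]
We claim that $H\le B$ on $[1/22,1]$. The function $B$ is concave, with
\[
B(\tfrac1{22})=\tfrac5{77},\qquad B(\tfrac14)=\tfrac{31}{112},\qquad B(\tfrac12)=\tfrac5{14},\qquad B(1)=\tfrac37 .
\]
On each of three intervals, we bound $H$ by an affine function that is at most $B$ at both endpoints.
\begin{itemize}[leftmargin=*]
\item On $[1/22,1/4]$, \eqref{d2} gives $H\le\lambda$.
\item On $[1/4,1/2]$, \eqref{d3} gives $H\le4\lambda/(3+6\lambda)\le(1+2\lambda)/6$.
\item On $[1/2,1]$, we have $H'=64x^4(1-x)^2$ with $x=(64\lambda)^{-1/3}<2/3$, which decreases in $\lambda$. So $H$ lies below its tangent at $\lambda=1$, that is, $H\le9(2+\lambda)/64$.
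\end{itemize}
This proves the claim. Next, $\lambda(1-\gamma)\ge21/484>1/28$ on $[1/22,1]$, which gives $B\ge\gamma/2$. Hence $\gamma s^2-(s+\frac12)^2B$ is non-increasing for $s\in[0,1/2]$, and \eqref{eq:II} yields
\[
1-F\ge\frac14-\frac1{112\lambda}+\frac\gamma4-B=0 .
\]

\emph{Part (b), $h+t\ge1/2$.} By \eqref{d2},
\begin{equation}\label{eq:cubic}
w^2\delta\Big(\frac\kappa{pw}\Big)\le w^2\delta\Big(\frac1{2pw}\Big)\le\frac38\lambda w^3 .
\end{equation}
Since $p\le12$, \eqref{eq:I} gives
\[
1-F\ge\Big(1-\frac1{28\lambda}\Big)D^2+\lambda(w-D)^2-\frac38\lambda w^3+\frac h{12}(1-D-w^2).
\]
The right side is concave in $\lambda$, so it suffices to bound it at $\lambda=1/7$ and $\lambda=1$. Its minimum over all real $D$ is
\[
\frac{h^2(1+w)}{12}+\lambda w^2-\frac38\lambda w^3-\frac{(\lambda w+h/24)^2}{\eta+\lambda}.
\]
The last fraction is $(7+17w)^2/25200$ at $\lambda=1/7$, and $7(1+23w)^2/7920$ at $\lambda=1$. Substitute $h=1-w$, multiply by $1000$ and round each coefficient down. In the two cases, we obtain
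\begin{align*}
81-93w+48w^2+29w^3&\ \ge\ 81-100.25w+77w^2\ >\ 48,\\
82-124w+449w^2-292w^3&\ \ge\ 82-124w+157w^2\ >\ 57,
\end{align*}
where we used $w^2-w/4\le w^3\le w^2$ on $[0,1]$. So $1-F>0.048$.

\emph{Part (b), $h+t<1/2$.} Concavity gives $\gamma\ge3\lambda/4$. The function $\frac34s^2-\frac38(s+\frac12)^3$ is decreasing, and equals $-3/16$ at $s=1/2$. By \eqref{eq:II} and \eqref{eq:cubic},
\[
1-F\ge\frac14-\frac1{112\lambda}-\frac{3\lambda}{16}\ge\frac3{56}>0.048 .
\]
The second inequality is checked at $\lambda=1/7$ and $\lambda=1$, and holds in between by concavity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:high}]
For (a) and (b), Propositions~\ref{pr:basic} and~\ref{pr:three}(ii) leave only the distinct triples $(i,j,l)$ for which \eqref{eq:crit} fails. For even $k$, apply Proposition~\ref{pr:square}(a) to $R=S^{k/2}$.

\emph{Odd orders.} Let $k\ge3$ be odd, and let the spread be at most $12$. The matrix $R=\frac12(S^{(k-1)/2}+S^{(k+1)/2})$ is admissible, and
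\[
R^2-S^k=P^{-1/2}EP^{1/2},\qquad E=\tfrac14N^{k-1}(I-N)^2 .
\]
The matrix $E$ is symmetric. Its spectrum lies in $[0,1/64]$, because $x^{k-1}(1-x)^2\le x^2(1-x)^2\le1/16$ on $[0,1]$. So every row of $E-I/128$ has Euclidean norm at most $1/128$. Adding the squared norms of rows $i,j,l$ gives
\[
E_{ij}^2+E_{jl}^2+E_{il}^2\le\tfrac32\cdot128^{-2}.
\]
Scale so that $p_i=1$. Then $1<p_j\le12$ and $p_l\le12$, so $p_j+p_l/p_j+p_l\le25$. On the triple $(i,j,l)$, the Cauchy--Schwarz inequality gives
\[
|F_{R^2}-F_{S^k}|=\Big|\sqrt{p_j}\,E_{ij}+\sqrt{p_l/p_j}\,E_{jl}-\sqrt{p_l}\,E_{il}\Big|\le\frac{5\sqrt{3/2}}{128}<0.048 .
\]
By Proposition~\ref{pr:square}(b), $F_{S^k}(i,j,l)<1$. This completes (a) and (b).

\emph{Each $\rho_k$ is finite.} The bound $\rho_2<104$ was shown in Section~\ref{sec:ex}. For general $k$, take objects $0,\dots,2k$ and features $1,\dots,2k$. Let feature $s$ have weight $M^{2s-2}$ at object $s-1$, weight $M^{2s-1}$ at object $s$, and weight zero elsewhere. As $M\to\infty$, $S(x,x+1)\to1$ for all $x<2k$. Hence $F_{S^k}(0,k,2k)\to2$.

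\emph{One spread serves for all large $k$.} Consider the continuous-time chain on $\{0,\dots,M+1\}$ that jumps from $x$ to $x+1$ at rate $M$ for $x<M$, jumps from $M$ to $M+1$ at rate $1$, and makes no other jumps. Starting from $0$, the hitting time of $M$ has mean $1$ and variance $1/M$. So the transition matrix $U$ at time $9/8$ satisfies
\[
F_U(0,M,M+1)\to e^{-1/8}+(1-e^{-9/8})-(1-e^{-1/8})=e^{-1/8}(2-e^{-1})>1
\]
as $M\to\infty$. Fix a large $M$, add sufficiently small positive rates from each $x+1$ to $x$, and rescale time. We obtain an irreducible birth-and-death generator $L$ with $F_{\exp L}(0,M,M+1)>1$. Like every such generator, $L$ is reversible with respect to some positive weights $p_x$.

For all large $k$, the matrix $S_k=I+L/k$ is stochastic, with diagonal entries above $1/2$. We realize it by a feature matrix. For each adjacent pair $x,y$, take a feature with weight $2p_xS_k(x,y)$ at both $x$ and $y$. Give each $x$ a private feature of weight $p_x(2S_k(x,x)-1)$. This feature matrix is connected, has row-sums $p_x$, and has transition matrix $S_k$. Since $S_k^k\to\exp L$, it violates the triangle inequality at order $k$ for all large $k$. Thus $\rho_k\le\max p_x/\min p_x$ for all large $k$, and this bound does not depend on $k$. As each $\rho_k$ is finite, $\sup_k\rho_k<\infty$.
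\end{proof}

\end{document}
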